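# On the limits of facet multiplication for binary polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many facets of the Multilinear polytope can be obtained by multiplying inequalities of lower degree. We study an unrestricted form of this operation: any $k$ valid inequalities of degree at most $r$ in $n$ binary variables may be multiplied, their supports may overlap, and the additional monomials are projected out. For every fixed $r\ge2$, we prove that $k=\Theta(n)$ factors are necessary and sufficient to describe the Multilinear polytope of degree $r+1$. We then consider approximation in the case $r=2$, where all valid inequalities for the Boolean quadric polytope are available. For fixed $s\ge3$ and fixed $k\ge s-1$, the relaxation overestimates the range of a polynomial of degree $s$ by a factor $\Theta(n^{(s-2)/2})$ in the worst case. The lower bound decays only polynomially in $k$. Thus, for cubic problems, two quadratic factors give a gap of order $\sqrt n$, and no constant number of factors improves this order.

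*Key words: binary polynomial optimization; Multilinear polytope; Boolean quadric polytope; facet multiplication; lower bounds*

## 1 Introduction

We consider the problem of optimizing a multilinear polynomial
$$f(x)=\sum_{I\subseteq[n]}c_I\prod_{i\in I}x_i$$
over $\{0,1\}^n$. Replacing each monomial by a variable $z_I$, with $z_\emptyset=1$, turns $f$ into its *linearization* $L_z(f)=\sum_Ic_Iz_I$. Given a hypergraph $G$ on $[n]$, the *Multilinear polytope* $\mathrm{MP}_G$ is the convex hull of the binary points $z$, indexed by the nodes and edges of $G$, that satisfy $z_I=\prod_{i\in I}z_i$. We write $\mathrm{MP}^{n,r}$ when the edges are all sets of cardinality $2,\dots,r$. The valid inequalities for $\mathrm{MP}^{n,r}$ correspond to the polynomials of degree at most $r$ that are nonnegative on the cube. The polytope $\mathrm{MP}^{n,2}$ is Padberg's Boolean quadric polytope [24].

Del Pia and Khajavirad [5] give conditions under which the product of two facet-defining inequalities on disjoint node sets defines a facet. This converts knowledge of the Boolean quadric polytope into cutting planes of higher degree. They also characterize the facets of $\mathrm{MP}^{n,r+1}$ that are products of a facet of $\mathrm{MP}^{n-1,r}$ and a variable bound (Corollary 9 in [5]). However, an inequality that is not itself a product may still be a sum of products whose terms of high degree cancel. This is the mechanism behind the Sherali–Adams hierarchy [26]. It is therefore natural to ask what multiplication can achieve when all restrictions on it are removed.

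Let $\mathcal C^r_k$ be the convex cone generated by the functions
$$q_1q_2\cdots q_k,\qquad \deg q_j\le r,\quad q_j\ge0\text{ on }\{0,1\}^n.$$
We define the *product relaxation*
$$\mathcal R^r_k=\{z:\ z_\emptyset=1,\ L_z(p)\ge0\ \ \forall p\in\mathcal C^r_k\},$$
and denote by $\mathcal R^r_k(G)$ its projection onto the space of $\mathrm{MP}_G$. For $r=1$ this is the Sherali–Adams hierarchy; other choices of factors are considered in [22]. The cone $\mathcal C^r_k$ is invariant under switching and is preserved by zero-lifting. It contains every inequality obtained from at most $k$ facets of degree at most $r$ by the multiplication theorems of [5].

For $r\ge2$, the usual lower bounds do not apply to $\mathcal R^r_k$. Bounds for sums of squares, such as [13], do not cover it, because a single nonnegative quadratic may require squares of degree at least $n/2$ [20]. Bounds on the size of linear formulations [7, 18] do not cover it either, because the first level already has exponential size. Proof systems that may use arbitrary inequalities of bounded degree are studied in [2, 11] through multiparty communication complexity. For quadratic inequalities, this gives rank lower bounds of about the square root of the instance size, for a different notion of derivation. We are not aware of an earlier lower bound on the number of factors needed in $\mathcal R^r_k$ for $r\ge2$.

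In this paper, we prove two such bounds. The first concerns exactness. For every fixed $r\ge2$ and all large $n$, we construct a valid inequality of degree $r+1$ that requires $\Omega(n)$ factors of degree $r$ (Theorem 1). Since $\lceil n/r\rceil$ factors always suffice, the order is optimal. Hence, in the worst case, a complete description of $\mathrm{MP}^{n,r}$ saves only a constant factor over the variable bounds when the degree goes up by one.

The second concerns approximation for $r=2$. For fixed $s\ge3$, we show that $\mathcal R^2_k$ can overestimate the range of a polynomial of degree $s$ by a factor $\Omega(n^{(s-2)/2}/k^{s/2+7})$ (Theorem 2). This is tight for every fixed $k\ge s-1$. The matching upper bound adapts the averaging argument used for cubic optimization by Khot and Naor [17] and by Hsieh, Kothari, Pesenti and Trevisan [15]. For the lower bound, we perturb the uniform distribution by a random polynomial, as Ghosh [8] does for finite lists of inequalities on the sphere. A direct count of the $\Theta(n^2)$ parameters of each factor gives only the exponent $(s-3)/2$, which is trivial for cubics. The main step is to show that, inside a product, a nonnegative quadratic can be approximated using far fewer parameters.

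Section 2 collects elementary properties of product relaxations, including both upper bounds. The lower bound for exact descriptions is proved in Section 3, and the lower bound on the gap in Section 4. Section 5 discusses what remains open.

## 2 Basic properties of product relaxations

Throughout the paper, $r$ and $s$ are fixed. The symbols $c,C$ denote positive constants that depend only on $r$ and $s$ and may change from line to line. Since a factor may equal one, we have $\mathcal C^r_k\subseteq\mathcal C^r_{k+1}$.

**Proposition 1.** *Let $G$ be a hypergraph on $[n]$.*

*(i) The cone $\mathcal C^r_k$ is generated by the products of $k$ facet-defining inequalities of $\mathrm{MP}^{n,r}$.*

*(ii) An inequality $L_z(f)\ge0$ in the space of $\mathrm{MP}_G$ is valid for $\mathcal R^r_k(G)$ if and only if $f\in\mathcal C^r_k$.*

*(iii) We have $\mathrm{MP}_G\subseteq\mathcal R^r_k(G)$, with equality if $k\ge n/r$.*

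*Proof.* The polytope $\mathrm{MP}^{n,r}$ is full-dimensional, so each of its valid inequalities is a nonnegative combination of facet-defining ones. This gives (i), and (ii) follows by Farkas' lemma. The inclusion in (iii) is clear. If $k\ge n/r$, the indicator of each binary point is a product of $k$ nonnegative polynomials of degree at most $r$. Hence $\mathcal C^r_k$ contains every nonnegative function. □

**Example 1.** *Let $\ell$ be an affine function of all $n$ variables. The nonnegative polynomial $(x_1x_2-\ell)^2$ has degree at most three on the cube. It belongs to $\mathcal C^2_2$, because*
$$(x_1x_2-\ell)^2=x_1x_2\,(1-\ell)^2+(1-x_1x_2)\,\ell^2 .$$
*Here the factors share nodes, and the quartic terms of the two products cancel.* ⋄

We measure the quality of a relaxation by
$$\operatorname{gap}^r_k(n,s)=\sup_f\ \frac{\sup\{L_z(f):z\in\mathcal R^r_k\}-\inf\{L_z(f):z\in\mathcal R^r_k\}}{\max f-\min f},$$
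where $f$ ranges over the nonconstant multilinear polynomials of degree at most $s$.

**Proposition 2.** *If $r<s$ and $k\ge s-r+1$, then $\operatorname{gap}^r_k(n,s)\le Cn^{(s-r)/2}$.*

*Proof.* Change variables so that $x\in\{\pm1\}^n$, and normalize $f$ so that $\max f=1$ and $\min f=-1$. By multilinearity, $|f|\le1$ on $[-1,1]^n$. Write its homogeneous part of degree $j$ as $f_j(x)=A_j(x,\dots,x)$, where $A_j$ is a symmetric $j$-linear form. Interpolation along lines through the origin and polarization show that $|A_j|\le C$ on $([-1,1]^n)^j$. If $j\le r$, then $C\pm f_j\in\mathcal C^r_1$.

Now let $t=j-r>0$. Take independent uniform vectors $h_1,\dots,h_t\in\{\pm1\}^n$, and put $\ell_i=\langle h_i,x\rangle/\sqrt n$ and $g=A_j(h_1,\dots,h_t,x,\dots,x)$. For independent uniform signs $\epsilon_i$,
$$\mathbb E_\epsilon\Big[(C\pm\epsilon_1\cdots\epsilon_t\,g)\prod_{i=1}^t(1+\epsilon_i\ell_i)^2\Big]=C\prod_{i=1}^t(1+\ell_i^2)\pm2^tg\prod_{i=1}^t\ell_i .$$
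The left side lies in $\mathcal C^r_{t+1}$. Since $\mathbb E\,\ell_i^2=1$ and $\mathbb E\,\ell_ih_i=x/\sqrt n$, averaging over the $h_i$ gives $Cn^{t/2}\pm f_j\in\mathcal C^r_{t+1}$. Summing over $j$ proves the claim. □

## 3 The number of factors in an exact description

In this section, we construct a nonnegative polynomial $f$ of degree $r+1$ that requires linearly many factors. The construction involves two integer quantities $g_1,g_2$, and $f$ vanishes when both are zero. At such points, $f$ has a nonzero formal derivative in the direction $(g_1,g_2)=(N,-1)$. We show that this derivative is zero for every short product that vanishes wherever $f$ does.

### 3.1 Functions that vanish on two slices

Let $\Omega$ be a finite product of finite sets. A function on $\Omega$ has *degree at most $K$* if it is a sum of functions, each depending on at most $K$ coordinates. Let $I_1,I_2$ be disjoint sets of binary coordinates, let $t_1,t_2$ be integers, and define
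$$g_i(\omega)=\sum_{u\in I_i}\omega_u-t_i,\qquad Z=\{\omega:g_1(\omega)=g_2(\omega)=0\},\qquad m=\min_{i=1,2}\min\{t_i,\,|I_i|-t_i\}.$$
For $\zeta\in Z$ and a set $J$ of coordinates, $\Omega_J(\zeta)$ denotes the set of points that agree with $\zeta$ on $J$. We use the following familiar fact (cf. [1]), obtained by taking an alternating sum:

(∗) A function of degree at most $K$ on $\{0,1\}^{K+1}$ that vanishes outside the origin also vanishes at the origin.

**Lemma 1 (Division Lemma).** *Let $\zeta\in Z$, $K\ge1$ and $|J|+3K<m$.*

*(i) If $p$ has degree at most $K$ and vanishes on $Z\cap\Omega_J(\zeta)$, then $p=g_1h_1+g_2h_2$ on $\Omega_J(\zeta)$ for some $h_1,h_2$ of degree at most $3K$.*

*(ii) If $h_1,h_2$ have degree at most $3K$ and $g_1h_1+g_2h_2=0$ on $\Omega_J(\zeta)$, then $h_1(\zeta)=h_2(\zeta)=0$.*

*Proof.* After fixing the coordinates in $J$, we may assume that $J=\emptyset$ and $3K<m$.

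(i) Write $\omega_S=\prod_{u\in S}\omega_u$. For $S\subseteq I_i$ with $|S|<K$, we have
$$(t_i-|S|)\,\omega_S=\sum_{u\in I_i\setminus S}\omega_{S\cup\{u\}}-g_i\,\omega_S .$$
Iterating gives linear maps $H_i,\rho_i$ on the polynomials of degree at most $K$ in the coordinates $I_i$, such that $q=g_iH_iq+\rho_iq$ and $\rho_iq$ is multilinear and homogeneous of degree $K$. By Gottlieb's theorem [12], the inclusion matrix of the $K$-subsets against the $t_i$-subsets of $I_i$ has rank $\binom{|I_i|}{K}$ whenever $K\le t_i\le|I_i|-K$. Hence $\rho_iq=0$ if $q$ vanishes where $g_i=0$.

Apply $H_1$ and $\rho_1$ to $p$ for each value of the other coordinates. Then $\rho_1p$ vanishes wherever $g_2=0$, and so $p=g_1H_1p+g_2H_2\rho_1p$. A linear map acting on one group of coordinates does not raise the degree in the others. Thus both quotients have degree at most $K$ in each of the three groups $I_1$, $I_2$ and the remaining coordinates.

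(ii) Starting from $\zeta$, vary $3K+1$ coordinates of $I_1$ at which $\zeta$ is zero. On this cube $g_2=0$, and $g_1\ne0$ except at $\zeta$. Hence $h_1(\zeta)=0$ by (∗). The argument for $h_2$ is the same. □

The next lemma says that a zero divisor on $Z$ vanishes after few coordinates are fixed. For affine functions on the cube, a statement of this kind is due to Linial and Radhakrishnan [21]. The successive removal of top-degree terms follows an argument of Nisan and Smolensky (see [4]).

**Lemma 2 (Localization Lemma).** *Let $q$ and $P$ have degrees at most $d\ge1$ and $K$, respectively. Suppose that $Pq=0$ on $Z$ and that $P(\zeta)\ne0$ for some $\zeta\in Z$. Put $M=(2^d+1)K+1$ and assume $m\ge5d^2M$. Then $q$ vanishes on $Z\cap\Omega_J(\zeta)$ for some $J$ with $|J|\le2d^2M$.*

*Proof.* A *move* is one of the following:

- two coordinates in the same set $I_i$, with the two states $(0,1)$ and $(1,0)$;
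- one coordinate outside $I_1\cup I_2$, with two of its values as states.

A *$t$-frame* consists of $t$ moves with disjoint supports. Together with a setting of all other coordinates, it gives $2^t$ points, of which all or none lie in $Z$. We call the alternating sum of $q$ over these points a *$t$-th difference*.

We maintain a pair $(J,t)$ such that all $(t+1)$-th differences within $Z\cap\Omega_J(\zeta)$ vanish. Initially $(J,t)=(\emptyset,d)$. Fix a $t$-frame that avoids $J$. Any two settings that place it in $Z\cap\Omega_J(\zeta)$ are connected by moves that avoid both $J$ and the frame. Therefore its difference does not depend on the setting. We call the frame *active* if this difference is nonzero.

If $t=0$, then $q$ is constant on $Z\cap\Omega_J(\zeta)$, and we are done because $q(\zeta)=0$. If $t\ge1$, take a maximal family of active $t$-frames with disjoint supports. We claim that it has fewer than $M$ members. Adding their supports to $J$ then allows us to replace $t$ by $t-1$. There are at most $d$ such steps, each adding at most $2dM$ coordinates, so the claim implies the lemma.

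Suppose that there are $M$ disjoint active frames. Enlarge their supports to disjoint blocks $B_1,\dots,B_M$ outside $J$. To do so, add to each support, from each of $I_1$ and $I_2$, $d$ coordinates where $\zeta$ is zero and $d$ where it is one. This is possible since $m\ge5d^2M$. Fix the added coordinates so that the $2^t$ states of the $l$-th frame have the same number of ones as $\zeta$ in $B_l\cap I_1$ and in $B_l\cap I_2$. Let $Y_l$ consist of these $2^t$ assignments to $B_l$ and the restriction of $\zeta$ to $B_l$.

With all other coordinates as in $\zeta$, the product $Y=Y_1\times\dots\times Y_M$ lies in $Z\cap\Omega_J(\zeta)$ and contains $\zeta$. Every line of $Y$ in direction $l$ contains a point where $q\ne0$, and hence a zero of $P$. By Cauchy–Schwarz, the variance of $P$ on this line is at least its mean square divided by $|Y_l|\le2^d+1$. Under the uniform measure on $Y$, we obtain
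$$\frac{M}{2^d+1}\,\mathbb EP^2\le\sum_{l=1}^M\mathbb E\operatorname{Var}_l(P)\le K\,\mathbb EP^2 .$$
The second inequality is the standard bound on the total influence of a function of degree at most $K$ on a product space (Chapter 8 in [23]). Since $P(\zeta)\ne0$, this contradicts the choice of $M$. □

### 3.2 Construction of the inequality

We need two ingredients. The first is a sparse linear system built from the additivity test of Blum, Luby and Rubinfeld [3], thinned by random sampling as in [10]. For a vector $h$, we write $h(U)=\sum_{v\in U}h_v$.

**Lemma 3.** *There is an absolute constant $\Delta$ such that, for all large $N$, there exist an integer matrix $A$ with $N$ rows and a column set $V$ of size $O(N)$, an integer vector $\varphi$, and disjoint sets $U,W\subseteq V$ with the following properties:*

*(i) each row of $A$ has $\ell_1$-norm at most $\Delta$;*

*(ii) $\varphi^\top Ah=h(U)+Nh(W)$ for all $h\in\mathbb R^V$;*

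*(iii) for each $V'\subseteq V$ with $|V'|\le N/4$, some $h\in\ker A$ vanishes on $V'$ and has $h(U)\ne0$.*

*Moreover, $|U|=N-1$ and $|W|>N/4$.*

*Proof.* Index the rows by $\mathbb Z_N=\{0,\dots,N-1\}$. Call $\psi\in\mathbb R^{\mathbb Z_N}$ *dense* if it has at least $N/3$ nonzero entries. We first show that a dense $\psi$ violates at least a fraction $1/36$ of the $N^2$ equations $\psi_i+\psi_j=\psi_{i+j}$.

Suppose not. Call $j$ *good* if its equation fails for fewer than $N/3$ values of $i$. Fewer than $N/12$ elements are not good. If $a$, $b$ and $a+b$ are good, then some $i$ satisfies the equations for $(i,a)$, $(i+a,b)$ and $(i,a+b)$, which gives $\psi_{a+b}=\psi_a+\psi_b$. After a change of sign, $\psi$ has at least $N/6$ positive entries. Let $a$ maximize $\psi$ over the good elements. There is a $b$ with $\psi_b>0$ such that $b$ and $a+b$ are good. Then $\psi_{a+b}>\psi_a$, a contradiction.

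Sample $\gamma N$ equations independently and uniformly, where $\gamma$ is a large integer constant. Suppose that some dense $\psi$ violates at most $N$ of them. Then there are two sets of at most $N$ sample positions with the following property: the span of the equations in the first set contains at most a fraction $35/36$ of all equations, but it contains every sampled equation outside the second set. By a union bound, this has probability at most
$$(e\gamma)^{2N}(35/36)^{(\gamma-2)N}<1/4.$$

Each sampled triple $\{i,j,i+j\}$ meets at most $9\gamma$ others in expectation. Delete the triples that meet more than $36\gamma^2$ others. By Markov's inequality, applied twice, at most $N/2$ triples are deleted with probability at least $1/2$. We can thus fix a list of $O(N)$ equations in which every index occurs a bounded number of times, and of which every dense $\psi$ violates more than $N/2$.

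Let $\mathbf e_i$ denote the unit vectors. The columns of $A$ are the vectors $\mathbf e_{i+1}-\mathbf e_i$ for $0\le i\le N-2$, which form $U$, and the vectors $\mathbf e_i+\mathbf e_j-\mathbf e_{(i+j)\bmod N}$ for the listed equations. Let $W$ consist of the latter columns with $i+j\ge N$, and put $\varphi_i=i$. Then (i) and (ii) hold.

If (iii) fails, then some $\psi$ satisfies $(\psi^\top A)_v=1$ on $U\setminus V'$ and $(\psi^\top A)_v=0$ outside $U\cup V'$. By the first condition, $\psi$ has at least $(3N/4-1)/2\ge N/3$ nonzero entries. By the second, it violates at most $N/4$ listed equations, a contradiction. Finally, (ii) shows that the conclusion of (iii) fails for $V'=W$, so $|W|>N/4$. □

The second ingredient enforces a constraint by a cubic penalty whose auxiliary variables reveal little about the input. The idea of masking a computation by random shares comes from private circuits [16]. We give a direct construction.

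**Lemma 4.** *Let $\emptyset\ne\Theta\subseteq\{0,1\}^b$. There exist a nonnegative integer-valued polynomial $\pi(x,y)$ of degree at most three in binary variables, a finite set $\Xi$, and a map $(x,\xi)\mapsto y(x,\xi)$ on $\Theta\times\Xi$, such that:*

*(i) $\pi(x,y)=0$ implies $x\in\Theta$;*

*(ii) $\pi(x,y(x,\xi))=0$ on $\Theta\times\Xi$;*

*(iii) for uniform $\xi$, the joint distribution of any $t\le r$ entries of $y(x,\xi)$ depends on at most $t$ coordinates of $x\in\Theta$.*

*Proof.* It suffices to exclude a single point, since we may add the penalties of the excluded points and use independent auxiliary variables for each. So let $\Theta$ be defined by the condition that the literals $l_1,\dots,l_b$ are not all zero.

Call each pair $\sigma=(i,j)\in[b]\times\{0,\dots,r\}$ a *site*, and distinguish one site $\sigma_0$. Introduce a variable $\alpha_\sigma$ for each site and a variable $\beta_{\sigma\tau}$ for each unordered pair of sites. At $\sigma=(i,j)$, impose
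$$\alpha_\sigma l_i+\sum_{\tau\ne\sigma}\beta_{\sigma\tau}\equiv\mathbf 1[\sigma=\sigma_0]\pmod 2.\tag{1}$$
Evaluate each left side by its own circuit of two-input gates, with a new variable for each gate. Let $\pi$ count the incorrect gates and outputs. Each term involves at most three variables, so $\deg\pi\le3$. Adding the equations (1) shows that some $l_i$ equals one, which proves (i).

Given $x\in\Theta$, fix $i^*$ with $l_{i^*}=1$. Choose $\alpha$ uniformly subject to $\sum_j\alpha_{(i,j)}\equiv\mathbf 1[i=i^*]$ for all $i$. Then choose $\beta$ uniformly among the solutions of (1), and evaluate the gates. On a connected graph, every prescription of degree parities with even sum is realized by the same positive number of edge sets. Hence these choices can be indexed by a set $\Xi$ that does not depend on $x$, and (ii) holds.

Any $t\le r$ auxiliary variables occur in the circuits of a set $\Sigma$ of at most $t$ sites. The bits $\alpha_\sigma$, $\sigma\in\Sigma$, are uniform and independent. The sites outside $\Sigma$ form a nonempty complete graph. Thus, given $\alpha$, the variables $\beta$ incident to $\Sigma$ are uniform among the solutions of the equations at $\Sigma$ alone. Their distribution, and that of the gates, involves only the literals at these sites. □

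We can now define the inequality. Put $d=r(4r\Delta+1)$. Append to the matrix of Lemma 3 an identity block of order $dN$, on new rows and new columns. Add the new columns to $U$, and set $\varphi_i=1$ on the new rows. Properties (i)–(iii) persist, and now $|U|=(d+1)N-1$. We use three kinds of binary variables.

- *Shares.* For each $v\in V$ and $j\in[2r]$, there are $r+1$ variables. Their parity $w_{vj}\in\{0,1\}$ is a polynomial of degree $r+1$. Put $a_v=\sum_jw_{vj}$.
- *Counters.* For each row $i$, there are $4r\Delta$ variables. Let $b_i$ be their sum minus $2r\Delta$.
- *Auxiliary variables.* For each row $i$, apply Lemma 4 to the constraint $b_i=(Aa)_i$, which involves a bounded number of shares and counters. Let $\pi_i$ be the resulting penalty.

There are $\Theta(N)$ variables in total. Define
$$g_1=a(U)-(N-1),\qquad g_2=a(W)-|W|,\qquad \ell=\varphi^\top b-(N-1)-N|W|,$$
and
$$f=g_1+N\Big(\ell^2+\sum_i\pi_i\Big).\tag{2}$$
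Since $r\ge2$ and $\ell$ is affine, $f$ has degree at most $r+1$. It has $O(N)$ monomials of degree greater than two.

The polynomial $f$ is nonnegative. Indeed, $g_1>-N$, so $f>0$ whenever the integer in parentheses is positive. Otherwise $b=Aa$ and $0=\ell=g_1+Ng_2$. Then $f=g_1$ is a multiple of $N$ greater than $-N$.

### 3.3 The linear lower bound

We parametrize a subset of the cube by a product space $\Omega$. Its coordinates are the bits $w_{vj}$ and the following *seeds*:

- for each $(v,j)$, an element of $\{0,1\}^r$, which gives the first $r$ shares;
- for each row $i$, a pair consisting of an ordering of its counters and an element $\xi_i$ of the set $\Xi$ of Lemma 4.

A point $\omega\in\Omega$ determines a binary point $X(\omega)$ as follows. The last share of $(v,j)$ is chosen to give parity $w_{vj}$. The first $(Aa)_i+2r\Delta$ counters of row $i$ are set to one and the others to zero. The auxiliary variables are given by Lemma 4.

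Each entry of $X$ depends on at most $4r\Delta+1$ coordinates. Hence $q\circ X$ has degree at most $d$ whenever $\deg q\le r$. We are in the setting of Section 3.1, with $I_1=U\times[2r]$, $I_2=W\times[2r]$ and $m>N/4$. Moreover,
$$f\circ X=g_1+N(g_1+Ng_2)^2.\tag{3}$$

**Lemma 5.** *Let $N$ be large, and let $q$ be a nonnegative polynomial of degree at most $r$. Suppose that $q\circ X$ vanishes on $Z\cap\Omega_J(\zeta)$, where $\zeta\in Z$ and $|J|\le N/(16r\Delta)$. Then there is a set $J'\supseteq J$ with $|J'|\le d|J|$ such that $q\circ X$ vanishes at every point of $\Omega_{J'}(\zeta)$ with $g_1+Ng_2=0$.*

*Proof.* Let $V'$ be the set of columns $v$ for which $J$ contains a bit or seed of $v$, or the seed of a row $i$ with $A_{iv}\ne0$. Then $|V'|\le\Delta|J|\le N/(16r)$. Obtain $J'$ by adding to $J$ all bits and seeds of the columns in $V'$.

Fix the coordinates in $J'$ as in $\zeta$, and average $q\circ X$ over the remaining seeds. We claim that, as a function of the remaining bits, this average equals $Q(Aa)$ for a real polynomial $Q$ of degree at most $r$.

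It suffices to check this for a monomial. The shares of the columns in $V'$ are constant, and so are all variables of a row whose seed is fixed. By Lemma 4(iii), averaging over the free $\xi_i$ leaves a polynomial of degree at most $r$ in shares and counters. Given the bits, any $r$ of the free shares are uniform, independent, and independent of the counters. Finally, averaging a product of $t$ distinct counters of row $i$ over their ordering gives a polynomial of degree $t$ in $(Aa)_i$, and different rows are independent. This proves the claim.

Regard $F(a)=Q(Aa)$ as a polynomial on $\mathbb R^V$, and let
$$H=\{a\in\mathbb R^V:\ a_v=a_v(\zeta)\ \ \forall v\in V',\ \ g_1=g_2=0\}.$$
By assumption, $F$ vanishes at the integer points of $H\cap[0,2r]^V$. In each of $U\setminus V'$ and $W\setminus V'$, the sum prescribed by $H$ lies between $r$ and $r$ times the number of columns. This follows from $r\ge2$, $|W|>N/4$ and $|V'|\le N/(16r)$. So $H$ contains an integer point whose entries outside $V'$ lie in $[0,r]$, and which has entry $r$ at some $v_1\in U\setminus V'$ and at some $v_2\in W\setminus V'$.

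Increase the other entries outside $V'$ by any nonnegative integer vector $\delta$ with sum at most $r$, and compensate at $v_1$ and $v_2$. The resulting point lies in $H\cap[0,2r]^V$. A polynomial in $\delta$ of degree at most $r$ that vanishes at all these vectors is zero. Therefore $F=0$ on $H$.

Take $h$ as in Lemma 3(iii). The polynomial $F$ is invariant under translation by multiples of $h$. By Lemma 3(ii),
$$H+\mathbb Rh=\{a:\ a_v=a_v(\zeta)\ \ \forall v\in V',\ \ g_1+Ng_2=0\}.$$
Thus the average of $q\circ X$ is zero whenever $g_1+Ng_2=0$. Since $q\ge0$, every value in this average is zero. □

**Theorem 1.** *For every $r\ge2$, there is a constant $c>0$ such that the following holds for all sufficiently large $n$. There exists a hypergraph $G$ of rank $r+1$ on $n$ nodes, with $O(n)$ edges of cardinality greater than two, such that some facet-defining inequality of $\mathrm{MP}_G$ is not valid for $\mathcal R^r_k(G)$ for any $k\le cn$. Moreover, the least $k$ for which $\mathcal R^r_k$ projects onto $\mathrm{MP}^{n,r+1}$ is $\Theta(n)$.*

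*Proof.* We show that the polynomial (2) is not in $\mathcal C^r_k$ for $k\le cN$. Put $K=dk$. All sets of fixed coordinates below have size $O(K)$, so the size assumptions of Lemmas 1, 2 and 5 hold if $c$ is small enough.

Suppose that $f\in\mathcal C^r_k$. Then $f\circ X=\sum_\alpha p_\alpha$, where each $p_\alpha$ is a product of $k$ nonnegative polynomials of degree at most $r$, composed with $X$. By (3), each $p_\alpha$ vanishes on $Z$. Write $p_\alpha=g_1h_{\alpha1}+g_2h_{\alpha2}$ as in Lemma 1(i). Comparing with (3) and using Lemma 1(ii), we get $\sum_\alpha h_{\alpha1}=1$ and $\sum_\alpha h_{\alpha2}=0$ on $Z$. Hence, for one of the products, say
$$p=q_1\cdots q_k=g_1h_1+g_2h_2,$$
the function $D=Nh_1-h_2$ is not identically zero on $Z$. Here we regard the $q_j$ as functions on $\Omega$.

Among the points of $Z$ where $D\ne0$, choose a point $\zeta$ at which the fewest factors vanish. (Sauermann and Xu [25] use a similar extremal choice for hyperplane covers.) Since $p(\zeta)=0$, we may assume that $q_1(\zeta)=0$. Put
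$$P=D\prod_{j:\,q_j(\zeta)\ne0}q_j .$$
Then $P$ has degree at most $4K$ and $P(\zeta)\ne0$. If $\omega\in Z$ and $P(\omega)\ne0$, then every factor that vanishes at $\omega$ also vanishes at $\zeta$. By minimality, the same factors vanish at both points. Hence $Pq_1=0$ on $Z$.

By Lemmas 2 and 5, there is a set $J'$ of size $O(K)$ such that $q_1$ vanishes at all points of $\Omega_{J'}(\zeta)$ with $g_1+Ng_2=0$. By Lemma 1(i), we have $q_1=g_1u_1+g_2u_2$ on $\Omega_{J'}(\zeta)$, where $u_1,u_2$ have degree at most $3d$.

Choose $3d+1$ disjoint groups of coordinates outside $J'$. Each group consists of $N$ coordinates of $I_1$ where $\zeta$ is zero and one coordinate of $I_2$ where $\zeta$ is one. This is possible because $\zeta$ has $2r|U|-(N-1)\ge(3d+2)N$ zeros in $I_1$ and more than $N/4$ ones in $I_2$. Flipping any $t$ of the groups gives a point with $(g_1,g_2)=(tN,-t)$, at which
$$0=q_1=t\,(Nu_1-u_2).$$
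By (∗), it follows that $Nu_1(\zeta)=u_2(\zeta)$.

Let $P'=q_2\cdots q_k$. On $\Omega_{J'}(\zeta)$ we have $p=g_1u_1P'+g_2u_2P'$, and each $u_iP'$ has degree at most $3K$. By Lemma 1(ii), $h_i(\zeta)=u_i(\zeta)P'(\zeta)$ for $i=1,2$. Hence $D(\zeta)=0$, a contradiction.

Given $n$, choose $N=\Theta(n)$ so that (2) has at most $n$ variables. Unused variables do not help, since they can be set to zero in any representation. Let $G$ be the hypergraph of the monomials of $f$. Its rank is $r+1$, because $f\notin\mathcal C^r_1$. The inequality $L_z(f)\ge0$ is a nonnegative combination of facet-defining inequalities of $\mathrm{MP}_G$, so one of them is not in $\mathcal C^r_{\lfloor cN\rfloor}$. The inequality $L_z(f)\ge0$ is also valid for $\mathrm{MP}^{n,r+1}$. Both statements now follow from Proposition 1. □

## 4 The gap of products of Boolean quadric inequalities

In this section, we show that Proposition 2 is tight for $r=2$ and fixed $k$. We work on $\{\pm1\}^n$. Unless stated otherwise, expectations and the norms $\|\cdot\|_t$ of functions refer to the uniform measure. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. The *matrix of* a quadratic $q$ is the symmetric matrix $Q$ with zero diagonal for which $q-x^\top Qx$ is affine. We write $Q_R$ for the matrix obtained by setting all entries outside $R\times R$ to zero.

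We use hypercontractivity in the following form (Theorems 9.21 and 9.22 in [23]). If $\deg h\le j$, then $\|h\|_t\le(t-1)^{j/2}\|h\|_2$ for $t\ge2$, and $\|h\|_2\le e^j\|h\|_1$. Now let $\deg P\le K$ with $K\ge2$. Interpolation gives $\|P\|_{K/(K-1)}\le\|P\|_1^{1-2/K}\|P\|_2^{2/K}\le e^2\|P\|_1$. By Hölder's inequality,
$$\|Ph\|_1\le e^2K^{j/2}\,\|h\|_2\,\|P\|_1.\tag{4}$$
Let $P^{(s)}$ denote the vector of coefficients of the multilinear monomials of degree $s$ in $P$. Taking $h$ in (4) to be the corresponding part of $P$, we obtain
$$|P^{(s)}|\le e^2K^{s/2}\|P\|_1,\tag{5}$$
where $|\cdot|$ is the Euclidean norm.

### 4.1 Nonnegative quadratics inside a product

The first lemma uses the sine transformation familiar from Krivine's proof of Grothendieck's inequality [19].

**Lemma 6.** *If $q$ is a nonnegative quadratic with matrix $Q$, then $\|Q\|_*\le2\pi\,\mathbb Eq$.*

*Proof.* Choose a symmetric matrix $S$ with $\|S\|\le1$ and $\langle S,Q\rangle=\|Q\|_*$. Put $Y=(S-\operatorname{diag}S)/4$, so that $\|Y\|\le1/2$. The operator norm is submultiplicative under entrywise products. Hence the entrywise sine of $Y$ has norm at most $\sinh(1/2)<1$. Let $x$ be the sign vector of a centered Gaussian vector with covariance $I-(\sin Y_{ij})_{ij}$. Each $x_i$ has mean zero, and $x_ix_j$ has mean $-2Y_{ij}/\pi$ for $i\ne j$. Thus the mean of $q(x)$ is $\mathbb Eq-\|Q\|_*/(2\pi)$, and this is nonnegative. □

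The mean of a product can be much smaller than the product of the means. We therefore need Lemma 6 with $\mathbb Eq$ replaced by
$$\lambda_K(q)=\min\{\|Pq\|_1:\ \deg P\le K,\ \|P\|_1=1\}.$$
This is possible after discarding a few nodes.

**Lemma 7.** *Let $q$ be a nonnegative quadratic with matrix $Q$, and let $K\ge2$. There is a set $J\subseteq[n]$ such that*
$$|J|\le CK^4,\qquad\|Q_{[n]\setminus J}\|_*\le CK^4\lambda_K(q).$$

*Proof.* Let $P$ attain $\lambda=\lambda_K(q)$. Put $\kappa=1/(4e^4)$ and $\eta=\kappa/(4K^2)$. Draw $x$ with density $|P|$. Independently, include each node in a set $R$ with probability $\eta$. Obtain $y$ from $x$ by resampling the coordinates in $R$ uniformly. Then $y$ has density $T_{1-\eta}|P|$, where $T_\rho$ is the noise operator that multiplies the part of degree $j$ by $\rho^j$.

For any function $\phi$ with $|\phi|\le1$, the polynomial $\rho\mapsto\mathbb E[\phi\,T_\rho P]$ has degree at most $K$ and is bounded by one on $[-1,1]$. By Markov's inequality for polynomials, its derivative is bounded by $K^2$ there. Hence $\|P-T_{1-\eta}P\|_1\le\eta K^2=\kappa/4$ (cf. [6]). Since $T_{1-\eta}|P|\ge|T_{1-\eta}P|$, the laws of $x$ and $y$ are at total variation distance at most $\kappa/4$. As $q(x)$ has mean $\lambda$, we get
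$$\Pr[q(y)>4\lambda/\kappa]\le\kappa/2 .$$

Let $\mu$ be the mean of $q(y)$ given $(x,R)$. By the Paley–Zygmund inequality and hypercontractivity, $q(y)\ge\mu/2$ with conditional probability at least $\kappa$. Therefore $\Pr[\mu>8\lambda/\kappa]\le1/2$. Lemma 6, applied to the coordinates in $R$, gives $\|Q_R\|_*\le2\pi\mu$. Consequently, the event
$$\mathcal E=\{R:\ \|Q_R\|_*\le16\pi\lambda/\kappa\}$$
has probability at least $1/2$.

Let $\xi_i=(\mathbf 1[i\in R]-\eta)/\eta$. Put $\theta_i=\mathbb E[\xi_i\mid\mathcal E]$ and $\theta_{ij}=\mathbb E[\xi_i\xi_j\mid\mathcal E]$ for $i\ne j$, and let $\theta_{ii}=0$. Bessel's inequality, applied to $\mathbf 1_{\mathcal E}/\Pr[\mathcal E]$, gives
$$\eta\sum_i\theta_i^2+\eta^2\sum_{i<j}\theta_{ij}^2\le2 .$$
Hence the set $J=\{i:\theta_i^2+\sum_j\theta_{ij}^2>1/36\}$ has at most $144/\eta^2$ elements.

Put $Q'=Q_{[n]\setminus J}$. The matrix $\mathbb E[Q'_R\mid\mathcal E]$ has nuclear norm at most $16\pi\lambda/\kappa$, and its entries are
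$$\eta^2\,Q'_{ij}\,(1+\theta_i+\theta_j+\theta_{ij}).$$
Each of the matrices $(\theta_iQ'_{ij})$ and $(\theta_jQ'_{ij})$ has nuclear norm at most $\|Q'\|_*/6$. The same holds for $(\theta_{ij}Q'_{ij})$. To see this, let $u,v$ be unit vectors supported outside $J$. By Cauchy–Schwarz, the column norms of $(\theta_{ij}u_iv_j)$ sum to at most $(\sum_iu_i^2\sum_j\theta_{ij}^2)^{1/2}\le1/6$. Now apply this to a singular value decomposition of $Q'$. By the triangle inequality, $\eta^2\|Q'\|_*/2\le16\pi\lambda/\kappa$. □

Say that a quadratic has *rank at most $t$* if it is the sum of an affine function and $t$ products of two linear forms. Lemma 7 lets us replace the factors of a product by quadratics of low rank, with an error that is small relative to the product itself.

**Lemma 8 (Compression Lemma).** *For each $k$, there is an integer $t_0\le Ck^{12}$ with the following property. Put $t_i=4^it_0$, and let $p$ be a product of $k$ nonnegative quadratics. Then there are polynomials $p_0,p_1,\dots$, where $p_i$ is a product of $k$ quadratics of rank at most $2t_i$, such that $p_i=p$ for large $i$ and*
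$$\sum_{i\ge0}\sqrt{t_i}\,\|p_i-p_{i-1}\|_1\le Ck^6\,\mathbb Ep,\qquad p_{-1}=0 .$$

*Proof.* Put $K=2k$ and $p=q_1\cdots q_k$. Consider one factor $q=q_j$, with $\lambda$, $J$ and $Q'$ as in Lemma 7. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the absolute values of the eigenvalues of $Q'$, followed by zeros. Obtain $B_i$ from $Q'$ by deleting the first $t_i$ terms of its spectral decomposition. Then $\|B_i\|_F\le\sum_{l\ge i}\sqrt{3t_l}\,\sigma_{t_l}$, and so
$$\sum_i\sqrt{t_i}\,\|B_i\|_F\le2\sqrt3\sum_lt_l\,\sigma_{t_l}\le5\|Q'\|_*\le Ck^4\lambda .$$

Let $h_{ji}=x^\top B_ix-\operatorname{tr}B_i$, so that $\|h_{ji}\|_2\le\sqrt2\|B_i\|_F$. If $t_0\ge2|J|$, then $q_j-h_{ji}$ has rank at most $2t_i$. By (4) and the definition of $\lambda$, there are numbers $\varepsilon_{ji}\ge0$ such that
$$\|Ph_{ji}\|_1\le\varepsilon_{ji}\|Pq_j\|_1\ \text{ whenever }\deg P\le K,\qquad\sum_i\sqrt{t_i}\,\varepsilon_{ji}\le C_1k^5.\tag{6}$$
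(If $\lambda=0$, then $Q'=0$ and we take $\varepsilon_{ji}=0$.) The constant $C_1$ does not depend on $t_0$. We may thus choose $t_0\le Ck^{12}$, independently of $p$, so that $t_0\ge2|J|$ and $\varepsilon_i:=\sum_j\varepsilon_{ji}\le1$ for all $i$.

Let $p_i=\prod_j(q_j-h_{ji})$. Expand this product, and in each term use (6) to replace the factors $h_{ji}$ by $q_j$ one at a time. This gives
$$\|p_i-p\|_1\le\Big(\prod_j(1+\varepsilon_{ji})-1\Big)\mathbb Ep\le2\varepsilon_i\,\mathbb Ep .$$
The lemma follows from $\|p_0\|_1\le3\,\mathbb Ep$ and $\sum_i\sqrt{t_i}\,\varepsilon_i\le C_1k^6$. □

### 4.2 A random objective function

We need a standard consequence of Vapnik–Chervonenkis theory.

**Lemma 9.** *Let $\Phi:\mathbb R^D\to\mathbb R^M$ be a polynomial map of degree at most $K$, where $K\ge2$, and let $\Gamma$ be a standard Gaussian vector in $\mathbb R^M$. With probability at least $1-2e^{-D/2}$,*
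$$|\langle\Gamma,\Phi(\theta)\rangle|\le C\sqrt{D\log K}\;|\Phi(\theta)|\qquad\forall\theta\in\mathbb R^D .$$

*Proof.* The halfspaces $\{y:\langle y,\Phi(\theta)\rangle>0\}$ are defined by one polynomial inequality of degree at most $K+1$ with $D$ parameters. Their VC-dimension $v$ is therefore $O(D\log K)$ [9]. By Haussler's theorem [14], a subfamily whose pairwise symmetric differences have Gaussian measure at least $\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members. For unit normals $u,u'$, this measure is their angle divided by $\pi$, which is at least $|u-u'|/\pi$. Dudley's entropy bound now shows that the supremum of $\langle\Gamma,u\rangle$ over the unit normals has mean $O(\sqrt{D\log K})$. By Gaussian concentration, it exceeds its mean by $\sqrt D$ with probability at most $e^{-D/2}$ (see [27] for both facts). The same applies to $-\Gamma$. □

**Theorem 2.** *For every $s\ge3$, there is a constant $c>0$ such that, for all sufficiently large $n$ and all $k\ge1$,*
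$$\operatorname{gap}^2_k(n,s)\ge c\,\frac{n^{(s-2)/2}}{k^{s/2+7}} .$$
*In particular, $\operatorname{gap}^2_k(n,s)=\Theta(n^{(s-2)/2})$ for every fixed $k\ge s-1$.*

*Proof.* Let $M=\binom ns$, and let $f=\sum_{|S|=s}\Gamma_S\prod_{i\in S}x_i$, where $\Gamma$ is a standard Gaussian vector in $\mathbb R^M$.

Take $t_i$ as in Lemma 8. The coefficients of degree $s$ of a difference of two products of $k$ quadratics of rank at most $2t_i$ are given by a polynomial map. This map has degree at most $2k$, and $D_i=12knt_i$ parameters suffice. Apply Lemma 9 to each of these maps. With probability tending to one as $n\to\infty$, uniformly in $k$, all the resulting bounds hold, and in addition
$$|\Gamma|^2\ge M/2,\qquad\max|f|\le2\sqrt{Mn}.$$
The last inequality is a union bound over the $2^n$ points of the cube. Fix such a $\Gamma$.

Let $p$ be a product of $k$ nonnegative quadratics. By (5) and Lemma 8,
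$$|\mathbb E[fp]|\le\sum_{i\ge0}\big|\langle\Gamma,(p_i-p_{i-1})^{(s)}\rangle\big|\le C\sqrt{kn\log(2k)}\;k^{s/2}\sum_{i\ge0}\sqrt{t_i}\,\|p_i-p_{i-1}\|_1\le\Lambda\,\mathbb Ep,$$
where $\Lambda=C\sqrt n\,k^{s/2+7}$.

Consider the two linear functionals $h\mapsto\mathbb E[(1\pm f/\Lambda)h]$. They map the constant one to one and are nonnegative on $\mathcal C^2_k$, so they define points of $\mathcal R^2_k$. Their values at $f$ are $\pm|\Gamma|^2/\Lambda$. Therefore
$$\operatorname{gap}^2_k(n,s)\ge\frac{|\Gamma|^2}{\Lambda\max|f|}\ge\frac{\sqrt M}{4\Lambda\sqrt n}\ge c\,\frac{n^{(s-2)/2}}{k^{s/2+7}} .$$
The last statement follows from Proposition 2. □

**Corollary 1.** *For cubic binary polynomial programs, $\mathcal R^2_k$ has gap $\Theta(\sqrt n)$ for every fixed $k\ge2$. The gap is $n^{1/2-o(1)}$ whenever $2\le k\le n^{o(1)}$, and a constant gap requires $k=\Omega(n^{1/17})$.*

## 5 Concluding remarks

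We have bounded what multiplication can derive from a complete description of a Multilinear polytope of lower degree. For fixed $r\ge2$, an exact description in degree $r+1$ needs linearly many factors. For $r=2$ and a fixed number $k\ge s-1$ of factors, each of the $s-2$ missing degrees costs a factor of order $\sqrt n$ in the gap. These results concern multiplication, switching, zero-lifting and projection. They make no claim about the node addition operations of [5].

Two quantitative questions remain. First, we have not optimized the exponent of $k$ in Theorem 2, and we do not know whether the cubic gap is of order $\sqrt{n/k}$ up to logarithmic factors. Second, the proof of Theorem 2 is specific to quadratic factors. An analogue of Lemma 6 for tensors appears to be the missing step in showing that Proposition 2 is also tight for $r\ge3$.

## References

[1] N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, 14:79–83, 1993.

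[2] P. Beame, T. Pitassi, and N. Segerlind. Lower bounds for Lovász–Schrijver systems and beyond follow from multiparty communication complexity. *SIAM Journal on Computing*, 37:845–869, 2007.

[3] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47:549–595, 1993.

[4] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288:21–43, 2002.

[5] A. Del Pia and A. Khajavirad. A polyhedral study of binary polynomial programs. *Mathematics of Operations Research*, 42:389–410, 2017.

[6] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178:235–287, 2020.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

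[8] M. Ghosh. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836, 2026.

[9] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[10] O. Goldreich and M. Sudan. Locally testable codes and PCPs of almost-linear length. *Journal of the ACM*, 53:558–655, 2006.

[11] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM Journal on Computing*, 47:1778–1806, 2018.

[12] D.H. Gottlieb. A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17:1233–1237, 1966.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

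[15] J.-T. Hsieh, P.K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. In *Proceedings of SODA*, 2024. arXiv:2310.00393.

[16] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: securing hardware against probing attacks. In *Proceedings of CRYPTO*, pages 463–481, 2003.

[17] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38:1448–1463, 2008.

[18] P.K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017. arXiv:1610.02704.

[19] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[20] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28:871–883, 2003.

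[21] N. Linial and J. Radhakrishnan. Essential covers of the cube by hyperplanes. *Journal of Combinatorial Theory, Series A*, 109:331–338, 2005.

[22] M. Mastrolilli. High degree sum of squares proofs, Bienstock–Zuckerberg hierarchy and Chvátal–Gomory cuts. arXiv:1709.07966, 2017.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[25] L. Sauermann and Z. Xu. Nondegenerate hyperplane covers of the hypercube. arXiv:2507.00773, 2025.

[26] H.D. Sherali and W.P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
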